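\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Facility Assignment with Fair Cost Sharing on the Line: Strategyproof and Anonymous Mechanisms Generically Open at Most Two Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategyproof Facility Assignment on the Line}
\institute{}
\maketitle

\begin{abstract}
We consider $n$ agents with private positions and $m$ facilities with public positions on a line. A deterministic mechanism sends every agent to a facility. An agent pays her distance to that facility plus an equal share of its building cost. Ma, Xiao, Bai and Cheng characterized the strategyproof and anonymous mechanisms for $m=n=2$ and asked for a characterization for all $m$ and $n$.

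We give one for generic environments, up to profiles in which some agent stands at one of finitely many indifference points. Genericity holds for every vector of building costs and almost every placement of the facilities. A generalized median rule selects one facility for everybody. The only permitted departure from it is a split into two groups, one on each side of that facility, and every agent can veto the split. In a generic environment at most two facilities are therefore opened, and we prove this at every profile, including those with indifferences.

Both results remain true if anonymity is weakened to equal treatment of agents at the same position. They also hold for arbitrary shares that are all strictly decreasing, or all strictly increasing, in the number of users. For decreasing shares we determine which of the mechanisms are Pareto efficient away from the indifference points.
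\end{abstract}

\section{Introduction}
This paper concerns the one-dimensional Facility Assignment Game with Fair Cost Sharing (FAG-FCS) of Ma, Xiao, Bai and Cheng~\cite{MXBC}. An authority knows the positions and building costs of $m$ facilities on a line. It collects reported positions from $n$ agents and assigns each agent to a facility. The users of a facility divide its building cost equally, and each of them also pays her own distance to it. A mechanism is strategyproof if a false report never lowers the cost of the agent who makes it.

An agent in this model cares both about where she is sent and about how many others are sent there. Without the second concern, sending every agent to her favorite facility would be strategyproof and anonymous, and it could use all the facilities. If instead everybody had to use the same facility, we would be in the setting of Moulin's generalized median rules~\cite{Moulin80}. In FAG-FCS the mechanism may divide the agents in any way. The basic question is which divisions are compatible with truthful reporting.

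Ma et al.\ answered this question for $m=n=2$, where a strategyproof and anonymous mechanism never separates the two agents. For general $m$ and $n$ they introduced the rank mechanisms, which also use a single facility. They left open the extension of their characterization to all $m$ and $n$, and the study of this preference domain as a social choice problem.

The case $m=n=2$ suggests that the agents can never be separated. This is false as soon as there are three facilities.

\begin{example}\label{ex:split}
Take two agents and facilities at $0$, $10$ and $30$, each with building cost $2$. By default, both agents go to the median of their two nearest facilities and the facility at $10$. If one report is below $4.5$ and the other is above $20.5$, the agents go to $0$ and $30$ instead. These are exactly the cases in which both prefer the split to sharing the facility at $10$. The mechanism is strategyproof and anonymous.
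\end{example}

We show that, in generic environments, every separation of the agents is of this kind.

\subsection{Contributions}
All our results concern deterministic mechanisms in \emph{generic} environments (Definition~\ref{def:generic}). Under fair cost sharing, this excludes finitely many hyperplanes of facility positions and building costs. A profile is \emph{regular} if no agent stands at one of the finitely many points of indifference.

First, for all $m$ and $n$, we characterize the strategyproof and anonymous mechanisms on regular profiles (Theorem~\ref{thm:char}). We call them \emph{median-or-split} mechanisms. A generalized median rule proposes one facility for everybody. When the median is a phantom, the agents on its left and the agents on its right may leave as two groups, provided that all of them gain. The innermost member of each group then picks the group's facility from a menu.

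Second, at every profile, regular or not, such a mechanism opens at most two facilities, and it never opens two adjacent ones (Theorem~\ref{thm:two}). This holds however small the building costs are, and no assumption on efficiency or approximation ratio is needed.

Neither theorem depends on the formula for fair sharing. Both hold whenever the shares are all strictly decreasing or all strictly increasing in the load, so they cover ordinary congestion too. Moreover, anonymity can be weakened to the requirement that agents at the same position use the same facility.

Third, for decreasing shares, we identify the mechanisms that are Pareto efficient on regular profiles (Theorem~\ref{thm:eff}). As in Moulin's theorem, the anonymous ones correspond one-to-one to the choices of $n-1$ phantoms. The rank mechanisms are the choices in which every phantom is extreme.

The main difficulty is that an agent can change the assignment of the others without changing her own cost. We do not rule this out by a non-bossiness axiom, and some median-or-split mechanisms do behave in this way.

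\subsection{Related Work}
\paragraph{Facility Assignment with Shared Costs}
Hansen and Telelis~\cite{HT} study the equilibria of the game in which agents choose facilities themselves. The mechanism design problem is due to Ma et al.~\cite{MXBC}. To our knowledge, their theorem for $m=n=2$ is the only earlier characterization for it. That theorem also addresses degenerate environments, which ours does not. Properties (P1) and (P2) below are versions of their incentive inequalities.

\paragraph{Strategyproofness on the Line}
Moulin~\cite{Moulin80} introduced generalized median rules, in both phantom and min--max form. Barber\`a, Gul and Stacchetti~\cite{BGS} describe such rules by families of winning coalitions, and we use that description in Lemma~\ref{lem:median}. Related characterizations are known for single-crossing preferences~\cite{Saporiti} and for symmetric single-peaked preferences~\cite{MM}. In these works all agents consume the same alternative. Approximate mechanism design for several facilities~\cite{PT,FT} allows different alternatives, but there an agent's cost does not depend on the load of her facility.

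\paragraph{Preferences over the Number of Users}
Jackson and Nicol\`o~\cite{JN} consider one excludable public good. They show that strategyproofness, efficiency and an outsider independence condition force a fixed number of consumers. Bogomolnaia and Nicol\`o~\cite{BN} characterize strategyproof, efficient and stable rules that form two groups under congestion, and they prove an impossibility for more groups. Theorems~\ref{thm:char} and~\ref{thm:two} assume neither efficiency, stability nor independence, and they do not prescribe the number of groups. The rule that we derive inside each group is analogous to the minimum-demand rule for a public good with equal cost shares~\cite{Moulin94,Serizawa}.

\section{Preliminaries}
Let $N=[n]$ be the set of agents, with $n\ge2$. The facilities are at $\ell_1<\dots<\ell_m$. When facility $j$ has $k$ users, each of them pays the \emph{share} $p_j(k)$. Fair cost sharing is the case $p_j(k)=b_j/k$ with $b_j>0$. We assume only that the functions $p_1,\dots,p_m$ are all strictly decreasing or all strictly increasing. The positions and shares form the \emph{environment}, which is fixed throughout.

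A \emph{slot} is a pair $P=(j,k)\in[m]\times[n]$. Its position is $\ell(P)=\ell_j$ and its load is $\lambda(P)=k$. An agent \emph{gets} $P$ in an assignment if she is one of exactly $k$ users of facility $j$. If her position is $x$, her cost is then
\[
c(x,P)=|x-\ell_j|+p_j(k).
\]
A slot of load $n$ is \emph{pooled}. An assignment is \emph{pooled at $q$} if everybody gets the pooled slot $q$.

\begin{definition}[mechanisms]
A mechanism is a map $f:\R^n\to[m]^n$. It is \emph{strategyproof} if no agent, at any profile, gets a slot of smaller cost by changing her own report. It is \emph{anonymous} if permuting the reports permutes the assignment in the same way. It satisfies \emph{equal treatment} if agents with the same report are always sent to the same facility.
\end{definition}
Anonymity implies equal treatment. For slots $P=(j,k)$ and $Q=(j',k')$ with $j<j'$, put
\[
\theta(P,Q)=\tfrac12\bigl(\ell_j+\ell_{j'}+p_{j'}(k')-p_j(k)\bigr).
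\]
A direct calculation gives
\begin{equation}\label{eq:diff}
c(x,P)-c(x,Q)=2\bigl(\operatorname{med}\{\ell_j,x,\ell_{j'}\}-\theta(P,Q)\bigr).
\end{equation}

\begin{definition}[generic environment]\label{def:generic}
An environment is \emph{generic} if no value $\theta(P,Q)$ is the position of a facility, and values of $\theta$ that come from different pairs of facilities are different.
\end{definition}
For any shares, the excluded position vectors lie in finitely many hyperplanes. In particular, equal building costs are allowed. Under fair sharing, for any distinct positions, the excluded cost vectors also lie in finitely many hyperplanes. Except in Remark~\ref{rem:generic}, the environment is assumed to be generic.

We say that $(P,Q)$ \emph{cross at} $e$ if $\ell(P)<e=\theta(P,Q)<\ell(Q)$. In that case agents left of $e$ strictly prefer $P$, and agents right of $e$ strictly prefer $Q$. Two distinct slots that do not cross in either order are ranked strictly, and in the same way, at all positions.

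A point at which two slots cross is a \emph{breakpoint}. Let $X$ be $\R$ with the finitely many breakpoints removed. The components of $X$ are called \emph{cells}, and the profiles in $X^n$ are called \emph{regular}. Every facility position belongs to $X$. For a nonempty set $M$ of slots and $x\in X$, let $\tau_M(x)$ be the unique slot of $M$ with the least cost at $x$.

\begin{lemma}[$\clubsuit$]\label{lem:basic}
The following hold, where in \textup{(P1)} and \textup{(P2)} the mechanism is strategyproof and the other reports are fixed.
\begin{description}
\item[(P1)] If an agent gets $P$ at $x$ and $Q\ne P$ at $x'>x$, then $(P,Q)$ cross at a point of $[x,x']$.
\item[(P2)] An agent who gets $P$ and moves toward $\ell(P)$, without passing it, keeps $P$.
\item[(P3)] If two different pairs cross at the same breakpoint, then they involve the same two facilities, and one pair has a strictly smaller load than the other at both facilities.
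\item[(P4)] For $u<u'$ in $X$, either $\tau_M(u)=\tau_M(u')$, or $(\tau_M(u),\tau_M(u'))$ cross at a point of $(u,u')$.
\end{description}
\end{lemma}

The symbol $\clubsuit$ indicates that the full proof is in the appendix.

\section{Characterization of Strategyproof Mechanisms for any $m$ and $n$}
This section establishes two theorems. The mechanisms and the notation in them are defined in Section~\ref{sec:def}.

\begin{theorem}[$\clubsuit$]\label{thm:char}
In a generic environment, a map $X^n\to[m]^n$ is the restriction of a strategyproof mechanism with equal treatment if and only if it is a median-or-split mechanism. It is the restriction of a strategyproof and anonymous mechanism if and only if it is a median-or-split mechanism with symmetric parameters.
\end{theorem}

\begin{theorem}[$\clubsuit$]\label{thm:two}
In a generic environment, let $f$ be a strategyproof mechanism with equal treatment, and let $(q_S)$ be the phantoms of its restriction to $X^n$. For every $\x\in\R^n$, either $f(\x)$ is pooled, or there is a nonempty $S\subsetneq N$ with $\x\in Z_S$ such that
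\begin{enumerate}
\item all of $S$ use one facility strictly left of $\ell(q_S)$, and all of $N\setminus S$ use one facility strictly right of it;
\item every agent weakly prefers her slot to $q_S$, and can make the outcome pooled at $q_S$ by reporting $\ell(q_S)$.
\end{enumerate}
In particular, $f$ never opens three facilities or two adjacent facilities.
\end{theorem}

\subsection{Median-or-Split Mechanisms}\label{sec:def}
We begin with Moulin's min--max rules, written in terms of slots.

\begin{definition}[median scheme]
Let $D$ be a nonempty set of slots, any two of which cross, ordered by position. A \emph{median scheme} with range $D$ for a set $T$ of agents is given by \emph{phantoms} $q_S\in D$ for $S\subseteq T$, where $q_\emptyset=\max D$, $q_T=\min D$, and $q_S\ge q_{S'}$ whenever $S\subseteq S'$. Its value at $\x\in X^T$ is
\[
g(\x)=\min_{S\subseteq T}\ \max\bigl(\{q_S\}\cup\{\tau_D(x_i):i\in S\}\bigr).
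\]
\end{definition}

Consider a median scheme for $N$. For a nonempty $S\subsetneq N$, let
\[
Z_S=\{\x\in\R^n:\ x_i<\ell(q_S)\text{ for }i\in S,\ \ x_i>\ell(q_S)\text{ for }i\notin S\},
\]
and let $\bar Z_S$ be its closure. The function $\tau_D$ is nondecreasing, and $\tau_D(\ell(q))=q$ for $q\in D$. Hence
\begin{equation}\label{eq:region}
g(\x)=q_S\qquad\text{for every regular }\x\in\bar Z_S.
\end{equation}
Indeed, the term of $S$ in the minimum equals $q_S$. Every other term is at least $q_S$, because its set is contained in $S$ or contains an agent outside $S$. By~\eqref{eq:region}, the open sets $Z_S$ are pairwise disjoint.

Write $T=N\setminus S$. A \emph{left slot} for $S$ is a slot $A$ of load $|S|$ such that $(A,q_S)$ cross. A \emph{right slot} is a slot $C$ of load $|T|$ such that $(q_S,C)$ cross. A group \emph{accepts} a slot if all its members prefer that slot to $q_S$. Thus $S$ accepts $A$ if and only if $\max\x_S<\theta(A,q_S)$, and $T$ accepts $C$ if and only if $\min\x_T>\theta(q_S,C)$.

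\begin{definition}[median-or-split mechanism]\label{def:ms}
The parameters are a median scheme $g$ for $N$ whose range consists of pooled slots and, for each nonempty $S\subsetneq N$ with complement $T$, the following.
\begin{enumerate}
\item A set $\Pi_S$, possibly empty, of \emph{proposals}. A proposal is a pair $(A,C)$ of a left slot and a right slot.
\item For the regular $\x\in Z_S$, a \emph{menu} $L_S(\x_T)$ of left slots and a menu $R_S(\x_S)$ of right slots. Each menu depends only on the reports of the other group. The menus are arbitrary subject to
\begin{equation}\label{eq:menu}
\begin{aligned}
\max_{A\in L_S(\x_T)}\theta(A,q_S)&=\max\{\theta(A,q_S):(A,C)\in\Pi_S,\ T\text{ accepts }C\},\\
\min_{C\in R_S(\x_S)}\theta(q_S,C)&=\min\{\theta(q_S,C):(A,C)\in\Pi_S,\ S\text{ accepts }A\},
\end{aligned}
\end{equation}
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.
\end{enumerate}
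Let $\x$ be regular. If $\x\in Z_S$, and for some $(A,C)\in\Pi_S$ the group $S$ accepts $A$ and the group $T$ accepts $C$, then the mechanism \emph{splits}:
\[
S\text{ gets }\tau_{L_S(\x_T)}(\max\x_S),\qquad T\text{ gets }\tau_{R_S(\x_S)}(\min\x_T).
\]
In every other case the outcome is pooled at $g(\x)$. The parameters are \emph{symmetric} if they are invariant under renaming the agents.
\end{definition}

With symmetric parameters, $q_S$ depends only on $|S|$. Then $g(\x)$ is the median of $\tau_D(x_1),\dots,\tau_D(x_n)$ and the $n-1$ phantoms for the sizes $1,\dots,n-1$.

\begin{lemma}[$\clubsuit$]\label{lem:suff}
Every median-or-split mechanism extends to a strategyproof mechanism on $\R^n$ with equal treatment. If its parameters are symmetric, the extension is anonymous.
\end{lemma}

A proposal requires three facilities. For $m=n=2$, the symmetric parameters therefore give only the constant mechanisms and the two rank mechanisms. These are types I, IV and V of~\cite{MXBC}. Their types II and III occur only in non-generic environments.

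\subsection{The Structure of an Arbitrary Mechanism}
Fix a strategyproof mechanism $f$ with equal treatment. The converse of Lemma~\ref{lem:suff} rests on three lemmas. The first extracts a median scheme from $f$. We state it for a subset of the agents because it will also be applied inside each group of a split. An agent \emph{moves away} from a point $z$ if her old position lies weakly between $z$ and her new position.

\begin{lemma}[$\clubsuit$]\label{lem:median}
Let $T\subseteq N$ be nonempty, and fix arbitrary real reports for the other agents. Let $J\neq\emptyset$ be the intersection of $X$ with an interval. Suppose that some slots are designated as \emph{full}, and that the following hold for the profiles $\w\in J^T$.
\begin{enumerate}
\item[(i)] If one member of $T$ gets a full slot, then all members of $T$ get it.
\item[(ii)] If all members of $T$ report the same point, then they get a full slot.
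\item[(iii)] Among the slots that members of $T$ ever get, at most one pair crossing at any given breakpoint contains a full slot.
\end{enumerate}
Let $F(\w)$ be the common full slot of $T$, or $*$ if there is none. Then there is a median scheme $g$ for $T$, whose range is the set of full slots that occur, such that $F(\w)\in\{g(\w),*\}$ on $J^T$.

Moreover, suppose that $F(\w)=*$ and $g(\w)=q$. Then $F$ and $g$ keep these values when members of $T$ move away from $\ell(q)$ within $J$, and $\w$ has a member strictly on each side of $\ell(q)$.
\end{lemma}

The lemma applies with $T=N$, $J=X$ and the pooled slots as the full slots. Here (ii) follows from equal treatment and (iii) follows from (P3). We call the resulting $g$ the \emph{median scheme of $f$}.

The second lemma says that a group cannot be subdivided if each of its members has a veto. Its mirror image, with left and right exchanged, holds as well.

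\begin{lemma}[$\clubsuit$]\label{lem:side}
Let $q$ be a pooled slot and $z=\ell(q)$. Partition $N$ into nonempty sets $S$ and $T$, and fix arbitrary real reports for $S$. Let $J$ be the intersection of $X$ with an interval whose minimum is $z$. Suppose that for all $\w\in J^T$:
\begin{enumerate}
\item[(a)] if a member of $T$ reports $z$, then the outcome is pooled at $q$;
\item[(b)] the outcome is pooled at $q$, or all of $S$ use facilities strictly left of $z$.
\end{enumerate}
Let $R$ be the set of slots other than $q$ that members of $T$ get on $J^T$. Then every $C\in R$ has load $|T|$, and $(q,C)$ cross. At each $\w\in J^T$, all members of $T$ get $\tau_{R\cup\{q\}}(\min\w)$.
\end{lemma}

The third lemma supplies the vetoes. It is the central step of the proof.

\begin{lemma}[$\clubsuit$]\label{lem:veto}
Let $g$ be the median scheme of $f$. If $\x$ is regular and some agent reports $\ell(g(\x))$, then $f(\x)$ is pooled at $g(\x)$.
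\end{lemma}

The proof counts users. In a minimal counterexample, a leftmost agent gets a slot $A$ and a rightmost agent gets a slot $C$, so $\lambda(A)+\lambda(C)\le n$. An agent without a veto can move to either side while the outcome stays split. We show that the load of $A$ and the load of $C$ must each be large enough to count her, which gives $\lambda(A)+\lambda(C)\ge n+1$.

\begin{remark}\label{rem:generic}
Some genericity assumption is necessary. Take two agents and facilities at $-2,-1,1,2$, each with building cost $2$. Send both agents to $-2$ if both reports are negative, and both to $2$ if neither is. Otherwise send the left agent to $-1$ and the right agent to $1$. Each agent always chooses between two slots that cross at $0$. The mechanism is thus strategyproof and anonymous, yet it opens adjacent facilities.

If facilities may coincide, even the bound of two fails. Place facilities with building costs $1,\dots,n$ at each of several points. Send every agent to her nearest point, and serve $k$ agents at a point by the facility of cost $k$. Every share equals $1$, so nobody gains by lying.
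\end{remark}

\section{Pareto Efficient Mechanisms}
In this section the shares are strictly decreasing, as they are under fair cost sharing. An assignment is \emph{Pareto efficient} if no other assignment lowers the cost of some agent without raising the cost of another.

Let $\tau(x)$ be the best of all slots at $x\in X$. This slot is pooled. Put $D^*=\{\tau(x):x\in X\}$. By (P4), any two slots of $D^*$ cross, and $\tau(\ell(q))=q$ for every $q\in D^*$.

\begin{definition}[maximal mechanism]
A median-or-split mechanism is \emph{maximal} if its median scheme has range $D^*$, every pair of a left slot and a right slot is a proposal, and every nonempty menu contains all left slots or all right slots, respectively.
\end{definition}

A maximal mechanism is determined by its phantoms. On $Z_S$, the rightmost member of $S$ names her best left slot, and the leftmost member of $N\setminus S$ names her best right slot. The groups get these slots if both agents prefer them to $q_S$. Example~\ref{ex:split} is of this form.

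\begin{theorem}[$\clubsuit$]\label{thm:eff}
In a generic environment with strictly decreasing shares, a strategyproof mechanism with equal treatment is Pareto efficient at all regular profiles if and only if it agrees on $X^n$ with a maximal mechanism. Different phantoms give different maximal mechanisms. Consequently, up to their values at non-regular profiles, exactly
\[
\binom{n+|D^*|-2}{n-1}
\]
strategyproof and anonymous mechanisms are Pareto efficient at all regular profiles.
\end{theorem}

The $k$-rank mechanism of~\cite{MXBC} has $q_S=\min D^*$ for $|S|\ge k$ and $q_S=\max D^*$ otherwise. It never splits, since $\min D^*$ admits no left slot and $\max D^*$ admits no right slot.

\section{Conclusions}
For generic environments on the line, we have determined the strategyproof and anonymous mechanisms on regular profiles, for all $m$ and $n$. Such a mechanism follows a generalized median rule, except that the agents may split into two groups by unanimous consent. At no profile can it open three facilities or two adjacent ones. The same holds for strictly increasing shares, so the restriction is caused by dependence on the load in either direction.

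Two parts of the problem on the line remain open. Theorem~\ref{thm:two} constrains the outcomes at non-regular profiles, but we have not classified all admissible ways of breaking ties. Also, Remark~\ref{rem:generic} shows that degenerate environments admit other mechanisms. Beyond the line, it is natural to ask whether on a generic tree the number of open facilities is bounded by the number of leaves.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
For (P1), strategyproofness gives $c(x,P)\le c(x,Q)$ and $c(x',Q)\le c(x',P)$. So the two slots cross in some order, at a point $e$. If $Q$ were the left slot, \eqref{eq:diff} would give $x'\le e\le x$, which is false. Hence $(P,Q)$ cross and $x\le e\le x'$. The same argument proves (P4).

For (P2), let $x<x'\le\ell(P)$. If the slot changed, (P1) would give a crossing point $e$ with $\ell(P)<e\le x'$, which is impossible. A move to the left is symmetric.

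For (P3), genericity shows that both pairs involve the same facilities $j<j'$. Let their loads be $(k,k')$ and $(h,h')$. Then $p_j(k)-p_j(h)=p_{j'}(k')-p_{j'}(h')$. The two functions are strictly monotone in the same direction, so $k-h$ and $k'-h'$ have the same sign. This sign is not zero, because the pairs differ.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:suff}}
\begin{proof}
Equal treatment is immediate, and so is anonymity for symmetric parameters. We first prove strategyproofness on $X^n$.

Since $\tau_D$ is nondecreasing, $g(\x)=\tau_D(\mu(\x))$, where
\[
\mu(\x)=\min_{S\subseteq N}\max\bigl(\{\ell(q_S)\}\cup\{x_i:i\in S\}\bigr)\in X.
\]
As a function of $x_i$, the value $\mu$ has the form $\min\{\beta,\max\{\alpha,x_i\}\}$. So if $\mu(\x)\ne x_i$, a misreport by $i$ can only move $\mu$ further from $x_i$ on the same side. By (P4), for every $\x'=(x_i',\x_{-i})$,
\[
c(x_i,g(\x))\le c(x_i,g(\x')).
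\]

By~\eqref{eq:menu}, the mechanism splits at $\x\in Z_S$ if and only if $S$ accepts a slot of $L_S(\x_T)$. Therefore, at every regular $\x\in Z_S$,
\begin{equation}\label{eq:pivot}
S\text{ gets }\tau_{L_S(\x_T)\cup\{q_S\}}(\max\x_S),
\end{equation}
and symmetrically for $T$. In particular, a truthful agent $i$ always pays at most $c(x_i,g(\x))$, which is at most $c(x_i,g(\x'))$. A misreport that produces a pooled outcome is thus not profitable.

Suppose that the mechanism splits at $\x'\in Z_S$, say with $i\in S$. If $x_i\ge\ell(q_S)$, then $i$ prefers $q_S=g(\x')$ to every left slot, so she does not gain. If $x_i<\ell(q_S)$, then $\x\in Z_S$, and~\eqref{eq:pivot} applies to both profiles with the same menu. If $x_i=\max\x_S$, she already gets her best slot from this menu and $q_S$. Otherwise $x_i<\max\x_S\le\max\x'_S$, and she does not gain by (P4).

To extend the mechanism to $\R^n$, replace each reported breakpoint by a fixed point of the cell to its right. Fix the other reports. The slot received at that point is the best attainable one throughout the cell. By continuity, it is also a best attainable one at the breakpoint. The replacement preserves equal treatment and anonymity.
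\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:median}}
\begin{proof}
A \emph{step} moves one member of $T$ within $J$ across at most one breakpoint. By (i), the slot of the mover determines $F$. By (P1), a step within a cell does not change $F$.

By (P1) and (iii), each breakpoint $e$ has at most one \emph{label} $(\alpha,\beta)$, with $\alpha\ne\beta$, in the following sense. Whenever a step across $e$ changes $F$, the value is $\alpha$ with the mover on the left of $e$ and $\beta$ with the mover on the right. If neither $\alpha$ nor $\beta$ is $*$, then $(\alpha,\beta)$ cross at $e$, and we call $e$ \emph{pure}.

\smallskip\noindent\textbf{Pure breakpoints.}
We claim that, for pure $e$, whether a step of $i$ across $e$ changes $F$ depends only on which other members are left of $e$.

Take two profiles that differ by such a step and have values $\alpha$ and $\beta$. Let another member make the same step in both profiles, across a breakpoint $e'\ne e$. Since $e'$ has at most one label and $\alpha\ne\beta$, at most one of the two values changes. Suppose that exactly one does. The new pair of values is not the label of $e$, so the two new values are equal. The label of $e'$ then consists of the slots $\alpha$ and $\beta$, which forces $e'=e$, a contradiction. So neither value changes, and the claim follows by repeating such steps.

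\smallskip\noindent\textbf{Definition of $g$.}
Call a profile \emph{diagonal} if all members of $T$ report the same point. By (ii), $F\neq*$ on the diagonal. Let $e_1<\dots<e_{d-1}$ be the breakpoints at which the diagonal value changes, and let $\sigma_1,\dots,\sigma_d$ be its successive values.

Move the members one at a time, in any order, from the cell left of $e_r$ to the cell right of it. The value $F$ can change at most once. Hence $e_r$ is pure with label $(\sigma_r,\sigma_{r+1})$. Let $W_r$ be the family of sets $S\subseteq T$ such that $F=\sigma_r$ when $S$ is in the left cell and $T\setminus S$ is in the right cell. This family contains $T$, does not contain $\emptyset$, and is closed under supersets.

Let $D=\{\sigma_1,\dots,\sigma_d\}$. Consecutive slots cross at the increasing points $e_r$. So $\tau_D=\sigma_r$ between $e_{r-1}$ and $e_r$, where $e_0=-\infty$ and $e_d=+\infty$. In particular, any two slots of $D$ cross.

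For $r<d$, put $\chi_r(\w)=0$ if $\{i:w_i<e_r\}\in W_r$, and $\chi_r(\w)=1$ otherwise. Define
\[
g(\w)=\sigma_{1+\sum_r\chi_r(\w)}.
\]
Then $g=F$ on the diagonal. By the claim, a step that changes $\chi_r$ changes $F$ between $\sigma_r$ and $\sigma_{r+1}$. Hence a step preserves $g$ if it preserves $F$, and also if it starts from $F=*$.

Suppose that $F(\w)=\sigma\ne*$. Move the members one at a time to the point of $[\min\w,\max\w]$ closest to $\ell(\sigma)$. This point lies in $J$. By (P2), $F$ never changes, so neither does $g$. The final profile is diagonal, and therefore $g(\w)=\sigma$. Thus $F\in\{g,*\}$ everywhere.

\smallskip\noindent\textbf{$g$ is a median scheme.}
On the diagonal, the vector $\chi$ has the form $(1,\dots,1,0,\dots,0)$. A step that changes $\chi_r$ changes no other coordinate. It changes $F=g$ between $\sigma_r$ and $\sigma_{r+1}$, so it changes the sum of the coordinates between $r-1$ and $r$. It therefore preserves this form, and $\chi$ has this form at every profile. In particular, $g(\w)\le\sigma_r$ if and only if $\chi_r(\w)=0$.

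Placing a set $S$ left of $e_1$ and the other members right of $e_{d-1}$ now shows that $W_1\subseteq\dots\subseteq W_{d-1}$. Put $W_d=2^T$, and let $q_S=\sigma_r$ for the least $r$ with $S\in W_r$. These are valid phantoms. For $r<d$, their min--max expression is at most $\sigma_r$ if and only if some subset of $\{i:w_i<e_r\}$ belongs to $W_r$. This is equivalent to $\chi_r(\w)=0$, so the expression equals $g$.

\smallskip\noindent\textbf{The last assertion.}
Let $F(\w)=*$ and $g(\w)=q$, and let $\w'$ arise by a step away from $\ell(q)$. Then $g(\w')=q$. If $F(\w')=q$, then (P2) gives $F(\w)=q$. So $F(\w')=*$, and we can repeat the argument. If all members were weakly on one side of $\ell(q)$, we could move them all to the position of the farthest one. This would give a diagonal profile with $F=*$, contrary to (ii).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:side}}
\begin{proof}
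By (a) and (P1), $(q,C)$ cross for every $C\in R$. By (b), such a slot is used only by members of $T$, so its load is at most $|T|$. Designate as full the slot $q$ and the slots of $R$ with load $|T|$. Condition (i) of Lemma~\ref{lem:median} is then clear, and (ii) follows from equal treatment.

For (iii), suppose that two different pairs from $R\cup\{q\}$ cross at the same point. By (P3), they contain two different slots at each of two facilities. No slot of $R$ is at the facility of $q$, so all four slots lie in $R$. The pair with the smaller loads therefore contains no full slot.

Let $F$ and $g$ be given by Lemma~\ref{lem:median}. If $F(\w)=*$, some member is strictly left of $\ell(g(\w))$. Moving her to $z$ preserves $F=*$, contrary to (a). So $F=g$ everywhere, and the range of $g$ is $D=R\cup\{q\}$, with $\min D=q$.

Put one member $i$ at $z$, and put the others at a point of $J$ where $\tau_D=\max D$. The min--max expression equals $q_{\{i\}}$ at this profile, and (a) shows that its value is $q$. Hence every nonempty subset of $T$ has phantom $q$. It follows that $g(\w)=\min_i\tau_D(w_i)=\tau_D(\min\w)$.
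\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:veto}}\label{app:veto}
\begin{proof}
Fix $q$ in the range of $g$, and put $z=\ell(q)$. Let $U$ be the set of regular profiles at which $g=q$ and $f$ is not pooled. We must show that no profile in $U$ has an agent at $z$. Two facts will be used throughout.
\begin{description}
\item[(U1)] Membership in $U$ depends only on the cells of the agents, and it is preserved when agents move away from $z$. Every profile in $U$ has, on each side of $z$, an agent outside the cell of $z$.
\item[(U2)] Let $\x\in U$ and $\{i:x_i<z\}\subseteq S\subseteq\{i:x_i\le z\}$. Then $q_S=q$. Hence every regular profile in $\bar Z_S$ is in $U$ or is pooled at $q$.
\end{description}
Fact (U1) follows from (P1) and Lemma~\ref{lem:median}; for its last sentence, first move to $z$ all agents in the cell of $z$. For (U2), move $S$ far to the left and the other agents far to the right, and apply (U1) and~\eqref{eq:region}.

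An agent \emph{has a veto} at $\x\in U$ if moving her to $z$ leaves $U$, and hence makes the outcome pooled at $q$. By (P1), her slot at $\x$ is then strictly on her side of $z$, and she strictly prefers it to $q$. She is \emph{critical} if moving her into the next cell toward $z$ already leaves $U$. Her slot then crosses $q$ at the breakpoint between these two cells. By (P3), at most one slot crosses a given slot at a given breakpoint.

Call a union $I\ni z$ of consecutive cells \emph{bad} if some profile in $U\cap I^n$ has an agent at $z$. If $I$ is not bad, then every agent has a veto at every profile of $U\cap I^n$. By (U2), Lemma~\ref{lem:side} then applies with $J=I\cap[z,\infty)$ and gives a third fact.
\begin{description}
\item[(U3)] If $I$ is not bad and $\x\in U\cap I^n$, then the agents right of $z$ get a common slot whose load is their number.
\end{description}

Suppose that a bad $I$ exists, and choose one that is minimal under inclusion. By (U1), neither its first cell nor its last cell contains $z$. Choose a point $a$ in the first cell, a point $y$ in the last cell, and a point $y'\ge z$ in the cell before the last. Let $e$ be the breakpoint between $y'$ and $y$.

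Among the profiles in $U\cap I^n$ with an agent at $z$, take one that minimizes the sum, over all agents, of the number of breakpoints between the agent and $z$. By the minimality of $I$, it has an agent in the first cell and an agent in the last cell. Both are critical. Let $A$ and $C$ be their respective slots. Then $(q,C)$ cross at $e$, and $(A,q)$ cross at the right end of the first cell. These slots occur at different facilities in one assignment, so
\begin{equation}\label{eq:count}
\lambda(A)+\lambda(C)\le n.
\end{equation}

Write $a^S$ for the reports in which all members of $S$ are at $a$. Call a partition $(S,\{u\},S')$ of $N$ a \emph{witness} if $(a^S,z,y^{S'})\in U$, where $u$ is the agent at $z$. By (U1), a witness exists, and both $S$ and $S'$ are nonempty in every witness. Let $k$ be the least value of $|S|$ over all witnesses, and let $k'$ be the least value of $|S'|$. Then $k+k'\le n-1$. We shall prove
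\begin{equation}\label{eq:load}
\lambda(C)\ge n-k.
\end{equation}
The mirror argument gives $\lambda(A)\ge n-k'$. Together they give $\lambda(A)+\lambda(C)\ge n+1$, contradicting~\eqref{eq:count}.

Fix a witness with $|S|=k$, and put $T=S'\cup\{u\}$ and $t=|T|=n-k$. All profiles below lie in $I^n\cap\bar Z_S$, so each is in $U$ or is pooled at $q$. Furthermore:
\begin{description}
\item[(V)] At every such profile in $U$, each member of $S$ has a veto. In particular, all of $S$ use facilities strictly left of $z$.
\end{description}
Indeed, if $i\in S$ had no veto, then (U1) would make $(S\setminus\{i\},\{i\},T)$ a witness, contrary to the choice of $k$.

\medskip\noindent\textbf{Case 1:} $(a^S,(y')^T)\in U$. We show that this is impossible.

This profile avoids the last cell of $I$, and the remaining cells form a set that is not bad. Move $u$ toward $z$, one cell at a time. We find points $z\le v<v'\le y'$ in adjacent cells, separated by a breakpoint $e'<e$, with the following property:
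\begin{quote}
the outcome is pooled at $q$ when $u$ is at $v$, and all of $T$ get a slot $C'$ when $u$ is at $v'$.
\end{quote}
Here $\lambda(C')=t$ by (U3), and $(q,C')$ cross at $e'$. We claim that the property survives as the members of $S'$ move from $y'$ to $y$ one at a time. Let $h$ be the next mover.

First let $u$ be at $v'$. The profile stays in $U$. Since $(q,C)$ cross at $e$, every pair that crosses at $e$ has its left slot at the facility of $q$. The slot $C'$ is at another facility, so $h$ keeps $C'$ by (P1). By (V), the $t$ users of $C'$ are the members of $T$.

Now, with $h$ at $y$, move $u$ from $v'$ to $v$. By (P1) and (P3), she gets $C'$ or $q$. If she gets $C'$, then the profile is in $U$, and all of $T$ get $C'$ by (V). With $u$ at $v$, the move of $h$ across $e$ would then change her slot from $q$ to $C'$. This contradicts (P1), because these slots cross at $e'\ne e$. So $u$ gets $q$, which proves the claim.

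Thus $(a^S,v,y^{S'})$ is pooled at $q$. By (P2), so is $(a^S,z,y^{S'})$. This contradicts the choice of the witness.

\medskip\noindent\textbf{Case 2:} $(a^S,(y')^T)\notin U$.

By (U1), $(a^S,y^T)\in U$. We first find $a'\in X\cap[a,z)$ such that $((a')^S,y^T)\in U$ and the following holds.
\begin{description}
\item[(H)] At any profile in $U$ with $S$ at $a'$ and with every member of $T$ at $y'$ or $y$, if one member of $T$ gets a slot of load $t$, then all of $T$ get it.
\end{description}

\noindent\textbf{Subcase 2.1:} $k\ge t$. Take $a'=a$. By equal treatment, a facility used by a member of $T$ and a member of $S$ has at least $k+1>t$ users. This gives (H).

\smallskip\noindent\textbf{Subcase 2.2:} $k<t$. Among the points $a'\in X\cap[a,z]$ with $((a')^S,y^T)\in U$, take one whose cell is closest to $z$. By (U1), this is not the cell of $z$. Let $e''$ be its right end, and choose $a''\le z$ in the next cell. By equal treatment, at $((a')^S,y^T)$ the members of $S$ get a common slot $P$ of load $k$.

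Move the members of $S$ from $a'$ to $a''$ one at a time, in any order. The last profile is pooled at $q$, so some mover acquires $q$ by crossing $e''$. Hence every pair that crosses at $e''$ has its right slot at the facility of $q$. By (V) and (P1), a mover therefore keeps her slot if the new profile is still in $U$. The $t>k$ members of $T$ are together, so they cannot get $P$. By induction, all of $S$ get $P$ as long as the profile remains in $U$.

The move that leaves $U$ thus changes $P$ to $q$, so $(P,q)$ cross at $e''$. It must be the first move. Otherwise the first mover would hold $P$ at $a''>e''$ while preferring $q$, contrary to (V). Since the order was arbitrary, every member of $S$ is critical at $((a')^S,y^T)$.

By (U1), every member of $S$ is then also critical at each profile considered in (H), and so she gets $P$ there. As $\lambda(P)=k$, no member of $T$ shares a facility with a member of $S$. This gives (H).

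\smallskip
In both subcases, keep $S$ at $a'$ and move the members of $T$ from $y'$ to $y$ one at a time. By (U1) and the assumption of Case~2, the first profile is not in $U$, so it is pooled at $q$. At the last profile, equal treatment gives $T$ a common slot $Q$ of load $t$.

Follow this sequence backwards. Suppose that all of $T$ get $Q$ after some move, and that the mover also had $Q$ before it. The earlier profile is then in $U$, and by (H) all of $T$ get $Q$ there. This cannot continue to the first profile. So some mover acquires $Q$ by crossing $e$, and $(P',Q)$ cross at $e$ for some slot $P'$. The pair $(q,C)$ also crosses at $e$, and $\lambda(q)=n\ge\lambda(P')$. By (P3), $\lambda(C)\ge\lambda(Q)=t$. This proves~\eqref{eq:load} and the lemma.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
\begin{proof}
Lemma~\ref{lem:suff} gives one direction. For the other, let $f$ be strategyproof with equal treatment, and let $g$ be its median scheme. All profiles in this proof are regular.

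By Lemma~\ref{lem:median}, a pooled outcome is pooled at $g(\x)$. If $f(\x)$ is not pooled, then no agent is at $\ell(g(\x))$, by Lemma~\ref{lem:veto}. By (U1) and (U2) in Appendix~\ref{app:veto}, $\x$ then lies in $Z_S$ for some nonempty $S\subsetneq N$. It remains to describe $f$ on one such set. Put $T=N\setminus S$, $q=q_S$ and $z=\ell(q)$.

By~\eqref{eq:region} and Lemma~\ref{lem:veto}, every profile in $\bar Z_S$ with an agent at $z$ is pooled at $q$. By (P1), at every non-pooled profile in $\bar Z_S$, each agent uses a facility strictly on her side of $z$. So Lemma~\ref{lem:side} and its mirror image apply. They give a set $L_S(\x_T)$ of left slots and a set $R_S(\x_S)$ of right slots such that, on $Z_S$,
\[
S\text{ gets }\tau_{L_S(\x_T)\cup\{q\}}(\max\x_S),\qquad
T\text{ gets }\tau_{R_S(\x_S)\cup\{q\}}(\min\x_T).
\]
Let $\alpha(\x_T)$ and $\beta(\x_S)$ be the two left-hand sides of~\eqref{eq:menu}. Then
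\begin{equation}\label{eq:both}
f\text{ splits at }\x
\iff\max\x_S<\alpha(\x_T)
\iff\min\x_T>\beta(\x_S).
\end{equation}

Let $\Pi_S$ consist of all pairs $(A,C)$ of a left slot and a right slot such that $f$ splits at every profile of $Z_S$ where $S$ accepts $A$ and $T$ accepts $C$. We show that whenever $f$ splits at $\x\in Z_S$, some pair in $\Pi_S$ is accepted at $\x$.

Choose $A\in L_S(\x_T)$ with $\theta(A,q)=\alpha(\x_T)$, and a point $u$ in the cell whose right end is $\theta(A,q)$. By~\eqref{eq:both}, $S$ accepts $A$ at $\x$, and $f$ splits at $(u^S,\x_T)$. Choose $C\in R_S(u^S)$ with $\theta(q,C)=\beta(u^S)$. Then $T$ accepts $C$ at $\x$.

Now let $\x'\in Z_S$ be any profile at which $A$ and $C$ are accepted. By~\eqref{eq:both}, $f$ splits at $(u^S,\x'_T)$, so $\alpha(\x'_T)>u$. Since $\alpha(\x'_T)$ is a breakpoint, we get $\alpha(\x'_T)\ge\theta(A,q)>\max\x'_S$. So $f$ splits at $\x'$, and $(A,C)\in\Pi_S$.

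Thus $f$ splits exactly when a proposal is accepted. For fixed $\x_T$, each side of the first equation in~\eqref{eq:menu} is a threshold such that $f$ splits if and only if $\max\x_S$ is below it. Each side is either $-\infty$ or a breakpoint below $z$, so the two sides are equal. The second equation is symmetric. Hence $f$ is a median-or-split mechanism on $X^n$.

Finally, the phantoms, menus and proposals were defined from $f$ without reference to the names of the agents. If $f$ is anonymous, they are therefore symmetric.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
To \emph{nudge} an agent who is at a breakpoint, move her slightly toward her facility, into $X$, without reaching any facility position. By (P2), she keeps her slot. A nudge therefore does not change whether, or where, the outcome is pooled. It also preserves membership in each $Z_S$ and $\bar Z_S$. Nudging in turn all agents at breakpoints gives a regular profile, and agents at facility positions are not moved.

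Hence Theorem~\ref{thm:char} and~\eqref{eq:region} give two statements for all real profiles. Every non-pooled profile lies in some $Z_S$. Every profile in $\bar Z_S$ with an agent at $\ell(q_S)$ is pooled at $q_S$. Together with strategyproofness, these prove item~2. By (P1), they also show that at a non-pooled profile in $Z_S$ each agent uses a facility strictly on her side of $\ell(q_S)$.

It remains to show that at such a profile $T=N\setminus S$ gets a common slot of load $|T|$; the argument for $S$ is symmetric. We use induction on the number of members of $T$ at breakpoints. If there are none, Lemma~\ref{lem:side} applies with $J=X\cap[\ell(q_S),\infty)$, since it allows arbitrary real reports for $S$.

Otherwise, nudge one such member. She keeps her slot, and by induction that slot has load $|T|$. At the original profile only members of $T$ use facilities right of $\ell(q_S)$. So all of $T$ get that slot.
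\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}
\begin{proof}
All profiles in this proof are regular. For $\x\in Z_S$ and $T=N\setminus S$, let $A$ be the best left slot at $\max\x_S$ and let $C$ be the best right slot at $\min\x_T$, when these exist.

\smallskip\noindent\textbf{Efficient mechanisms are maximal.}
Write an efficient $f$ in the form given by Theorem~\ref{thm:char}. When everybody reports $x$, efficiency forces the outcome $\tau(x)$. So the range of the median scheme is $D^*$.

If $f$ splits at $\x\in Z_S$, then $S$ accepts $A$ and $T$ accepts $C$. Conversely, if both are accepted, then pooling at $q_S$ is not efficient, so $f$ splits. In that case, move all of $S$ to $\max\x_S$. By~\eqref{eq:pivot}, the slot of $S$ does not change. If this slot were not $A$, then reassigning $S$ to $A$ would help all of $S$ and would not affect $T$. So $S$ gets $A$, and symmetrically $T$ gets $C$.

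\smallskip\noindent\textbf{Maximal mechanisms are efficient.}
Let $f$ be maximal, and put $q=g(\x)$ and $z=\ell(q)$. If $\tau(x_i)=q$ for some agent $i$, then she prefers no slot to $q$. The outcome is then pooled at $q$, and every other assignment raises her cost.

Otherwise, let $S=\{i:\tau(x_i)<q\}$. The term of $S$ in the min--max expression is at least $q$, so $q_S\ge q$. A set $S'$ attaining the minimum satisfies $S'\subseteq S$ and $q_{S'}\le q$, so $q_S\le q$. Thus $q_S=q$. Since $q_\emptyset=\max D^*$ and $q_N=\min D^*$, the set $S$ is neither empty nor all of $N$. Hence $\x\in Z_S$.

The slot $q$ is the best of all slots at $z$. So any slot that an agent prefers to $q$ crosses $q$ and lies on her side of $z$. Let $\mathbf{s}$ be an assignment, other than pooling at $q$, in which nobody is worse off than at $q$. By regularity, everybody strictly prefers $\mathbf{s}$ to $q$. Therefore $S$ uses only facilities left of $z$ in $\mathbf{s}$, and $T$ uses only facilities right of $z$.

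A rightmost member of $S$ thus gets a slot of load at most $|S|$ in $\mathbf{s}$. Raising this load to $|S|$ does not increase her cost, and it yields a left slot. Consequently $A$ exists, $S$ accepts it, and she weakly prefers $A$ to her slot in $\mathbf{s}$. The same holds for $C$ and a leftmost member of $T$.

So $f$ splits whenever such an $\mathbf{s}$ exists, and its pooled outcomes are efficient. Suppose that $f$ splits and that $\mathbf{s}$ is at least as good as $f(\x)$ for everybody. The two innermost agents must then get exactly $A$ and $C$ in $\mathbf{s}$. The loads of these slots force $\mathbf{s}=f(\x)$.

\smallskip\noindent\textbf{Counting.}
Suppose that two families of phantoms satisfy $q_S<q'_S$ for some $S$. Let $q^+$ be the successor of $q_S$ in $D^*$. Put $S$ at $\ell(q_S)$ and all other agents at $\ell(q^+)$. No phantom lies strictly between these points, so neither mechanism splits. The first pools at $q_S$ and the second pools at $q^+$, so the two mechanisms differ.

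It follows that a maximal mechanism is anonymous if and only if $q_S$ depends only on $|S|$. Such phantoms correspond to the nonincreasing sequences of length $n-1$ in $D^*$, and there are $\binom{n+|D^*|-2}{n-1}$ of these.
\qed
\end{proof}

\end{document}
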